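# The Minimal Communication Rate for Distributed Quadratic Optimization over Poisson Jump-driven Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents that minimize a quadratic cost while exchanging messages at Poisson times, through registers that may hold, leak or amplify their content. We determine the least communication rate at which any linear time-invariant algorithm attains a prescribed convergence rate and accuracy. The answer depends on the channel only through the minimal polynomial of its drift. Our upper and lower bounds hold for every drift matrix and network size. They agree up to constants, apart from one logarithm in the accuracy term. For condition number $\kappa$, exact convergence requires a rate of order $\kappa^{2/3}$ with ideal registers and is impossible with leaky ones. One register of each kind lowers the rate to order $\sqrt\kappa$.

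## I. Introduction

In analog and neuromorphic hardware, computation runs continuously, while messages are expensive and arrive at irregular times. Between arrivals, a unit works with a stored value that is out of date and may be decaying. A designer needs to know how many messages per unit time are required to solve a problem at a given speed and accuracy.

Weber, Strachan and Ebenbauer [1] modelled this situation by stochastic differential equations (SDEs) with Poisson jumps. They showed that, at sufficiently high communication rates, a distributed gradient flow attains any ultimate bound $\gamma>0$ and any convergence rate $\beta$ below the nominal one. Their explicit rates can be of order $\beta\kappa^2$, and they grow like $1/\gamma$ when the channels drift. They proposed to co-design the algorithm and the communication strategy, and to characterize the minimal rates. We solve this problem for known linear channel dynamics.

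Several lines of work are close to ours. Treating algorithms as linear controllers [2], [3] permits numerical synthesis over dynamic and switched networks [4], [5], and a regulator equation is necessary for exact convergence [4]. Acceleration is compatible with Poisson update times if a common clock is available [6], and with bounded delays [7], [8]. Under a one-step delay, Nesterov's method has complexity $\kappa^{2/3}$, but a different extrapolation restores $\sqrt\kappa$ [9]. The order $\sqrt\kappa$ is the classical barrier for communication rounds [10], and accelerated methods are known to amplify noise [11]. In networked control, receivers extrapolate with a model between messages [12], and the Poisson rate needed for stable estimation is set by the least stable pole [13]. To our knowledge, none of this work bounds what all algorithms can achieve as a function of the channel drift.

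Our contributions are threefold.

*A rate formula.* Three scalar inequalities determine the minimal communication rate for every linear channel, stable or unstable.

*An optimal algorithm.* An explicit flow attains this rate up to a constant that is independent of the dimension, the partition and the number of agents. Its tuning uses no information on the cost beyond bounds on its curvature.

*A converse.* The lower bound covers linear time-invariant agents of any order, with any number of gradient evaluations. It rests on a new inequality that links the variance of the output to its sensitivity to the problem data.

## II. Preliminaries

### A. Notation

There are $n\ge2$ agents, and $\ell=(j,i)$ denotes the link from agent $j$ to agent $i$. We write $D=d/dt$, a bar for expectations, and $*$ for convolution on $[0,\infty)$. For a given $\beta>0$, let
$$\|f\|_2^2=\int_0^\infty e^{\beta t}|f(t)|^2dt,\qquad \|f\|_\infty^2=\sup_{t\ge0}e^{\beta t}|f(t)|^2 .$$

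### B. Poisson Jump-driven SDEs

The links carry independent Poisson processes $N_\ell$ with rates $\lambda_\ell>0$. Put $M_\ell(t)=N_\ell(t)-\lambda_\ell t$. Integrands of jump terms are evaluated at left limits. For predictable square-integrable $f_\ell$, the Itô isometry reads
$$\mathbb E\Big|\sum_\ell\int_0^Tf_\ell\,dM_\ell\Big|^2=\sum_\ell\lambda_\ell\int_0^T\mathbb E|f_\ell|^2dt. \tag{1}$$
All our systems are affine. Their states grow at most exponentially in time and in the number of jumps, so all moments are finite on bounded intervals.

### C. Performance Concepts

The agents minimize
$$J(y)=\tfrac12y^\top Qy+q^\top y,\qquad \mu I\preceq Q=Q^\top\preceq LI, \tag{2}$$
where $\mu>0$ and $\kappa=L/\mu$. Agent $i$ produces the block $x_i(t)\in\mathbb R^{d_i}$ of an estimate of $y^*=-Q^{-1}q$.

**Definition 1 (Performance).** A network has *performance* $(\alpha,\beta,\gamma)$ if, for every problem (2), the solution started from the zero state satisfies
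$$\mathbb EJ(x(t))-J(y^*)\le(\alpha e^{-\beta t}+\gamma)\,\big(J(0)-J(y^*)\big),\qquad t\ge0. \tag{3}$$
It is *internally stable* if, for $q=0$, every $Q$ in (2) and every initial state, the second moment of the whole state is $O(e^{-\beta t})$.

Condition (3) is the practical mean-square stability of [1], measured in the cost and required only from rest.

## III. Main Results

### A. Channel and Agent Model

**Definition 2 (Channel).** Each link $\ell=(j,i)$ has $r$ registers per coordinate of $x_j$, with drift matrix $F\in\mathbb R^{r\times r}$. A jump overwrites them with the sender's current message $u_\ell$:
$$dz_\ell=(F\otimes I)z_\ell\,dt+(u_\ell-z_\ell)\,dN_\ell . \tag{4}$$
The minimal polynomial of $F$ is denoted by
$$m(s)=\prod_{k=1}^p(s-a_k)=\sum_{k=0}^pm_ks^k.$$

The ideal sample-and-hold channel and the leaky integrator of [1] are the scalar cases $F=0$ and $F=a$.

**Definition 3 (Design).** A *design of order* $\nu$ consists of agents with states $\xi_i\in\mathbb R^\nu\otimes\mathbb R^{d_i}$ and dynamics
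$$\begin{aligned}\dot\xi_i&=(A_i\otimes I+A_i'\otimes Q_{ii})\xi_i+\sum_{j\ne i}(B_{ij}\otimes Q_{ij})z_{(j,i)}+b_i\otimes q_i,\\ u_{(i,j)}&=(C_{ij}\otimes I)\xi_i,\qquad x_i=(c_i^\top\otimes I)\xi_i.\end{aligned} \tag{5}$$
The order and the constant real coefficients may depend on everything except $Q$ and $q$.

Thus an agent may evaluate its partial gradient at any number of linear combinations of its states and registers, and may filter the results arbitrarily. A link with $Q_{ij}=0$ has no effect and can be omitted.

### B. The Critical Rate and a Channel-Matched Flow

**Definition 4 (Critical rate).** Let $\Lambda(\gamma)$ be the least $\lambda$ satisfying
$$\lambda\ge\max\big\{\beta\sqrt\kappa,\ \min_k\operatorname{Re}a_k\big\}, \tag{6a}$$
$$\kappa^2\,\frac\beta\lambda\,\prod_{k=1}^p\Big(\frac{\beta+|a_k|}{\lambda+|a_k|}\Big)^2\le1, \tag{6b}$$
$$\kappa^2\,\frac\beta\lambda\,\prod_{k=1}^p\Big(\frac{|a_k|}{\lambda+|a_k|}\Big)^2\le\gamma . \tag{6c}$$
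If $\gamma=0$ and $F$ is invertible, there is no such $\lambda$, and we set $\Lambda(0)=\infty$.

Suppose that $\Lambda=\Lambda(\gamma)$ is finite. Our algorithm uses a monic factor $h(s)=\sum_kh_ks^k$ of $m$, of degree $p'\ge1$.

- **Case A.** If some root has $|a_k|\le\Lambda$, let $h$ collect all such roots.
- **Case B.** Otherwise, let $h(s)=s-a$, where $a$ is a root with $\operatorname{Re}a\le\Lambda$. Such a root exists by (6a).

Let $F_h$ be the companion matrix with ones on the superdiagonal and last row $-(h_0,\dots,h_{p'-1})$. Since $h$ divides $m$, there is an invariant subspace on which $F$ acts as $F_h$ in suitable coordinates. For non-real $a$ in Case B, this is a real plane identified with $\mathbb C$. We send messages in this subspace and express $u_\ell$ and $z_\ell$ in these coordinates, extending the coordinate map linearly to $\mathbb R^r$.

**Definition 5 (Channel-matched flow).** Let $\eta=\beta^2/\mu$, $\Omega=\beta\sqrt\kappa$ and
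$$K(s)=\frac{\eta\,(1+s/\Omega)}{s(s+2\beta)(1+\varepsilon s/\Omega)^{p+1}}, \tag{7}$$
where $\varepsilon\in(0,\frac12]$ depends only on $p$ and is fixed in Lemma 1. Agent $i$ runs
$$x_i=-K(D)\Big[Q_{ii}x_i+\sum_{j\ne i}Q_{ij}\operatorname{Re}[z_{(j,i)}]_1+q_i\Big], \tag{8a}$$
$$u_{(i,j)}=\big(x_i,\dot x_i,\dots,x_i^{(p'-1)}\big)+\lambda_{(i,j)}^{-1}\big(0,\dots,0,h(D)x_i\big), \tag{8b}$$
where $[\,\cdot\,]_1$ is the first of the $p'$ components.

Since $K$ has relative degree $p+2$, the derivatives in (8b) are linear functions of the agent's state. Hence (8) is a design of order $p+3$.

The filter is a smoothed inertial flow with Hessian damping [14]. The registers act as an extrapolator, in the spirit of [8], [12]. The last term of (8b) makes the extrapolation exactly unbiased.

### C. The Minimal Communication Rate

**Theorem 1.** Let $F$ be any real square matrix, and let $\kappa\ge100$, $\beta>0$ and $0\le\gamma\le1/32$.

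**(a)** There are constants $\alpha_p,C_p\ge1$, depending only on $p$, such that the flow (8) has performance $(\alpha_p,\beta,\gamma)$ whenever all rates satisfy
$$\lambda_\ell\ge C_p\,\Lambda(\gamma).$$
It is internally stable if also $\lambda_\ell>\beta+2\max_k\operatorname{Re}a_k$ for all $\ell$.

**(b)** For every $\alpha\ge1$ there is $c>0$, depending only on $p$ and $\alpha$, with the following property. If all links have rate $\lambda$ and some design has performance $(\alpha,\beta,\gamma)$, then
$$\lambda\ge c\,\Lambda\big(\gamma\ln(\alpha/\gamma)\big).$$
For $\gamma=0$, the right-hand side is read as $c\Lambda(0)$.

**(c)** If the design in (b) is internally stable and has order $\nu$, then also $\lambda\ge c\,\Lambda((\nu+r)\gamma)$.

**Remark 1.** Parts (a) and (b) match up to constants whenever $F$ is singular or $\gamma=0$. In general, $\Lambda(t\gamma)\ge\Lambda(\gamma)/t$ for $t\ge1$, so the gap is at most logarithmic. Part (c) closes it for internally stable designs of bounded size, such as (8).

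**Remark 2.** Condition (6a) says that information must travel fast enough, and that at least one register mode must be usable. Random arrival times turn the motion of the agents into noise, and (6b) says that this noise must not sustain the motion. Condition (6c) limits the noise that the drift still produces at the optimum.

The proof is given in the appendix. For fixed $F$, $\beta$ and $\alpha\ge\alpha_p$, let $\lambda^*$ be the infimum of the common link rates at which some design has performance $(\alpha,\beta,\gamma)$.

**Corollary 1.** For exact convergence ($\gamma=0$) and $\kappa\to\infty$,
$$\lambda^*=\begin{cases}\infty&\text{if $F$ is invertible},\\ \Theta(\kappa^{2/3})&\text{if }F=0,\\ \Theta(\kappa^{1/2})&\text{otherwise.}\end{cases}$$
For invertible $F$, fixed $\kappa\ge100$ and $\gamma\to0$, we have $\lambda^*=\gamma^{-1/(2p+1)+o(1)}$.

## IV. Examples

The table evaluates (6), up to absolute constants, for distinct nonzero drift rates $a,a'$ of modulus at most $\beta$.

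| Registers | $m(s)$ | $\Lambda(\gamma)$ |
|---|---|---|
| ideal | $s$ | $\beta\kappa^{2/3}$ |
| leaky | $s-a$ | $\beta\kappa^{2/3}+(\kappa^2\beta a^2/\gamma)^{1/3}$ |
| two leak rates | $(s-a)(s-a')$ | $\beta\sqrt\kappa+(\kappa^2\beta a^2a'^2/\gamma)^{1/5}$ |
| ideal and leaky | $s(s-a)$ | $\beta\sqrt\kappa$ |
| first-order hold | $s^2$ | $\beta\sqrt\kappa$ |

Duplicating registers leaves $m$ unchanged. Hence no number of ideal registers improves on the first row.

**Example 1 (A useful leak).** Let $F=\operatorname{diag}(0,a)$ and $v=\dot x_j+(\ddot x_j-a\dot x_j)/\lambda$. In the original coordinates, the message (8b) is $(x_j-v/a,\ v/a)$, and the receiver adds its two registers. A message of age $\sigma$ is then read as $x_j+v(e^{a\sigma}-1)/a$. The leak measures the age of the message, which an ideal register cannot do.

**Example 2 (The gradient flow).** Run the flow of [1] with ideal registers and any gain $k>0$. On the problem (10) below with $\theta=\mu$, the mean error has as its poles the two real roots of
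$$s^2+(k\theta_0+\lambda)s+k\lambda\mu,\qquad \theta_0=(L+\mu)/2.$$
The slower root has modulus at most $2\lambda\mu/\theta_0\le4\lambda/\kappa$. Exact convergence at rate $\beta$ therefore requires $\lambda\ge\beta\kappa/8$. Co-design saves a factor of order $\kappa^{1/3}$ on the same channel, and $\kappa^{1/2}$ with one additional register.

## V. Discussion, Conclusion & Outlook

We have reduced the co-design problem of [1] to the three inequalities (6). They show that a variety of register dynamics is a communication resource, whereas the mere number of registers is not.

The result has definite limits. The drift is constant and known, while [1] also permits unknown time-varying drift. Senders know their link rates. Gains are unrestricted, and they grow as two drift rates approach each other. The converse concerns the class (5) with a fixed overshoot $\alpha$. It does not cover agents that use time stamps, acknowledgements, relaying or nonlinear decoding. Non-quadratic costs remain open, as does the exact logarithmic factor for designs of unbounded order.

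## Appendix A: Lemmata

The symbol $\lesssim$ hides constants that depend only on $p$. In the proofs of Theorem 1(b) and (c), they may also depend on $\alpha$.

For $\theta\in[\mu,L]$, let $G_\theta$ be the impulse response of $K/(1+\theta K)$, and let $E_\theta(t)=1-\theta\int_0^tG_\theta$. Put
$$W_0=\beta^{-3},\qquad W_1=\beta^{-1},\qquad W_k=\Omega^{2k-3}\quad(k\ge2). \tag{9}$$

**Lemma 1 (Nominal loop).** Let $\kappa\ge100$. For sufficiently small $\varepsilon$, depending only on $p$, all poles of the loop formed by $K$ and $\theta$ satisfy $\operatorname{Re}s<-\beta/2$. Moreover, for $0\le k\le p+1$,
$$\|G_\theta^{(k)}\|_2^2\lesssim\eta^2W_k,\qquad\|E_\theta^{(k)}\|_2^2\lesssim\eta\theta W_k,$$
$$\theta\|G_\theta\|_\infty^2\lesssim\eta,\qquad\theta\|G_\theta'\|_\infty^2\lesssim\eta\Omega^2,\qquad\|E_\theta\|_\infty\lesssim1 .$$

The other two lemmata concern an arbitrary design with two scalar agents and links of rate $\lambda$, started from rest on the problem
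$$Q=\begin{pmatrix}\theta_0&-g\\-g&\theta_0\end{pmatrix},\qquad q=-\frac1{\sqrt2}\binom11,\qquad\theta_0=\frac{L+\mu}2,\qquad g=\theta_0-\theta . \tag{10}$$
For $\theta\in[\mu,L]$, the eigenvalues $\theta$ and $L+\mu-\theta$ are admissible. Define
$$X=\frac{x_1+x_2}{\sqrt2},\qquad e_\ell=u_\ell-z_\ell,\qquad S(t)=g\,\partial_g\bar X(t).$$
All signals are zero at negative times.

**Lemma 2 (Timing noise).** For each link $\ell$, row vector $k$ and time $t\ge0$,
$$\lambda\int_0^te^{-3\lambda\sigma}\big|ke^{F\sigma}\bar e_\ell(t-\sigma)\big|^2d\sigma\le4\,\mathbb E|ke_\ell(t)|^2 .$$

**Lemma 3 (Sensitivity and variance).**

1. On every interval of length $1/\lambda$ there is a solution $f$ of $m(D)f=0$ such that, for all $T$ in the interval,
$$|S(T)-f(T)|^2\lesssim\lambda T\operatorname{Var}X(T).$$
2. If $\operatorname{Var}X$ is bounded and $\operatorname{Re}a_k\ge2\lambda$ for all $k$, then $S\equiv0$.
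3. If the design is internally stable, then $S(\infty)=g\,\partial_g\bar X(\infty)$ exists. Some solution $f$ of $m(D)f=0$ satisfies, on $[0,1/\lambda]$,
$$|S(\infty)-f|^2\lesssim\lambda\,\frac{\nu+r}\beta\,\limsup_{T\to\infty}\operatorname{Var}X(T).$$

## Appendix B: Proofs

### Proof of Lemma 1

Put $\omega=\sqrt{\eta\theta}$ and $\delta=2\beta+\omega^2/\Omega$. Then $\beta\le\omega\le\Omega$, $2\beta\le\delta\le3\omega$ and $\omega^2/\delta\le\Omega$. Let
$$P=\frac{1+s/\Omega}{(1+\varepsilon s/\Omega)^{p+1}},\qquad\Delta=s^2+2\beta s+\omega^2P,\qquad\Delta_0=s^2+\delta s+\omega^2 .$$
The Laplace transforms of $G_\theta$ and $E_\theta$ are $\eta P/\Delta$ and $(s+2\beta)/\Delta$. Throughout, $\operatorname{Re}s\ge-\beta/2$.

**(Step 1)** With $z=s+\beta/2$ we have $\Delta_0=z^2+\delta_1z+\omega_1^2$, where
$$\delta_1=\delta-\beta\ge\frac\delta2,\qquad \omega_1^2=\omega^2\Big(1-\frac1{2\sqrt\kappa}\Big)-\frac34\beta^2\ge\frac{\omega^2}5 .$$
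Taking the real part of $\Delta_0/z$ gives $|\Delta_0|\ge\delta_1|z|$. For $|z|\le\omega/20$ we also have $|\Delta_0|\ge(\frac15-\frac3{20}-\frac1{400})\omega^2$. Together these give
$$|\Delta_0|\ge\delta(|s|+\omega)/100 . \tag{11}$$

The impulse response $\phi$ of $1/(z^2+\delta_1z+\omega_1^2)$ satisfies
$$\omega_1^2\phi^2+\phi'^2\le1,\qquad\int_0^\infty\phi^2=\frac1{2\delta_1\omega_1^2},\qquad\int_0^\infty\phi'^2=\frac1{2\delta_1}.$$
Hence the impulse response $f_0=e^{-\beta t/2}\phi$ of $1/\Delta_0$ satisfies
$$\|f_0\|_2^2\lesssim\frac1{\delta\omega^2},\quad\|f_0'\|_2^2\lesssim\frac1\delta,\quad\|f_0\|_\infty\lesssim\frac1\omega,\quad\|f_0'\|_\infty\lesssim1. \tag{12}$$

**(Step 2)** Uniformly in $\varepsilon\le\frac12$, we have $|(1+\varepsilon s/\Omega)^{-p-1}-1|\lesssim\min\{1,\varepsilon|s|/\Omega\}$. Therefore
$$|\Delta-\Delta_0|\lesssim\delta|s|\qquad\text{and}\qquad|\Delta-\Delta_0|\lesssim\varepsilon\delta|s|(1+|s|/\Omega).$$
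By (11) and $|s|^2\le|\Delta_0|+\delta|s|+\omega^2$, the second bound is $\lesssim\varepsilon|\Delta_0|$. Fix $\varepsilon$ so small that $|\Delta|\ge|\Delta_0|/2$. This proves the claim about the poles.

The impulse response $f$ of $1/\Delta$ also satisfies (12). The two integral bounds follow from Parseval's identity on $\operatorname{Re}s=-\beta/2$. The transform of $f-f_0$ has modulus $\lesssim\delta|s|/|\Delta_0|^2$, so Fourier inversion and Cauchy–Schwarz give
$$\|f-f_0\|_\infty\lesssim\delta\|f_0'\|_2\|f_0\|_2\lesssim1/\omega,\qquad\|f'-f_0'\|_\infty\lesssim\delta\|f_0'\|_2^2\lesssim1.$$
Finally, $f''$ has transform $s^2/\Delta-1$, of modulus $\lesssim(\delta|s|+\omega^2)/|\Delta_0|$. Hence $\|f''\|_2^2\lesssim\delta+\omega^2/\delta\lesssim\Omega$.

**(Step 3)** The function $P$ is a fixed polynomial in $(1+\varepsilon s/\Omega)^{-1}$. That factor represents convolution with $(\Omega/\varepsilon)e^{-\Omega t/\varepsilon}$, which has gain at most 2 in both weighted norms. So $G_\theta/\eta$ satisfies (12), which gives all the claims for $G_\theta$ and $G_\theta'$.

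For $2\le k\le p+1$, write
$$s^kP/\Delta=s^{k-2}P\,\big[1+(s^2/\Delta-1)\big].$$
Since $|s^{k-2}P|\lesssim\Omega^{k-2}/(1+|s|/\Omega)$, we get $\|G_\theta^{(k)}\|_2^2\lesssim\eta^2\Omega^{2k-3}$.

From $E_\theta=f'+2\beta f$ we obtain $\|E_\theta\|_\infty\lesssim1$ and $\|E_\theta\|_2^2\lesssim1/\beta\le\omega^2W_0$. For $k\ge1$, use $E_\theta^{(k)}=-\theta G_\theta^{(k-1)}$. Up to constants, its squared norm is at most $\omega^2/\delta$ for $k=1$, $\omega^4/\delta$ for $k=2$, and $\omega^4\Omega^{2k-5}$ for $k\ge3$. Each of these is at most $\omega^2W_k$. ∎

### Proof of Lemma 2

Start from the state at time $t-\sigma$ and consider two continuations. In the first, no link jumps up to time $t$. In the second, link $\ell$ jumps at $t-\sigma$ and no jump follows. Let $e^{0,\sigma}$ and $e^{1,\sigma}$ be the resulting values of $e_\ell(t)$.

The sender reads only the register of the opposite link, which evolves identically in both continuations. Its message is therefore the same in both, and
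$$e^{0,\sigma}-e^{1,\sigma}=e^{F\sigma}e_\ell(t-\sigma).$$

The first continuation has probability $e^{-2\lambda\sigma}$, independently of the past. Hence
$$e^{-2\lambda\sigma}\,\mathbb E|ke^{0,\sigma}|^2\le\mathbb E|ke_\ell(t)|^2 .$$
The last jump before $t$ occurs on link $\ell$ at time $t-\sigma$ with density $\lambda e^{-2\lambda\sigma}$, again independently of the past (the Mecke equation [15]). Hence
$$\int_0^t\lambda e^{-2\lambda\sigma}\,\mathbb E|ke^{1,\sigma}|^2d\sigma\le\mathbb E|ke_\ell(t)|^2 .$$
By Jensen's inequality, $|ke^{F\sigma}\bar e_\ell(t-\sigma)|^2\le2\mathbb E|ke^{0,\sigma}|^2+2\mathbb E|ke^{1,\sigma}|^2$. Integrating against $\lambda e^{-3\lambda\sigma}$ proves the claim. ∎

### Proof of Lemma 3

Let $\mathcal A$ be the system matrix of the mean dynamics. Let the row vector $k_\ell(t)$ be the response of $\bar X$, under these dynamics, to an initial value of $z_\ell$. Writing $dN_\ell=\lambda\,dt+dM_\ell$ and using variation of constants gives
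$$X(T)-\bar X(T)=\sum_\ell\int_0^Tk_\ell(T-t)e_\ell\,dM_\ell.$$
Apply (1), followed by Jensen's inequality or by Lemma 2. This yields
$$\begin{aligned}\operatorname{Var}X(T)&\ge\lambda\sum_\ell\int_0^T|k_\ell(t)\bar e_\ell(T-t)|^2dt,\\ \operatorname{Var}X(T)&\ge\frac{\lambda^2}4\sum_\ell\int_0^\infty e^{-3\lambda\sigma}\int_0^T|k_\ell(t)e^{F\sigma}\bar e_\ell(T-\sigma-t)|^2dt\,d\sigma .\end{aligned} \tag{13}$$

Define
$$\varphi(t,\sigma)=\sum_\ell\big(k_\ell*e^{F\sigma}\bar e_\ell\big)(t),\qquad\zeta(t,\sigma)=\sum_\ell\big(k_\ell*e^{F\sigma}\bar z_\ell\big)(t).$$
Both functions vanish for $t\le0$, and both are annihilated by $m(\partial_\sigma)$. Cauchy–Schwarz turns (13) into
$$\begin{aligned}\lambda|\varphi(T,0)|^2&\le2T\operatorname{Var}X(T),\\ \lambda^2\int_0^\infty e^{-3\lambda\sigma}|\varphi(T-\sigma,\sigma)|^2d\sigma&\le8T\operatorname{Var}X(T).\end{aligned} \tag{14}$$

We next express $S$ through $\varphi$ and $\zeta$. Multiplying $g$ by a constant has the same effect on the agents as multiplying all messages by that constant. Differentiating the mean dynamics with respect to it gives
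$$S=\lambda\sum_\ell k_\ell*\bar u_\ell=\lambda\varphi(\cdot,0)+\lambda\zeta(\cdot,0).$$
From $\dot{\bar z}_\ell=F\bar z_\ell+\lambda\bar e_\ell$ and $\bar z_\ell(0)=0$ we get $(\partial_t-\partial_\sigma)\zeta=\lambda\varphi$. Integrating along $t+\sigma=T$ gives
$$S(T)-\lambda\zeta(T-\sigma,\sigma)=\lambda\varphi(T,0)+\lambda^2\int_0^\sigma\varphi(T-\sigma',\sigma')\,d\sigma'. \tag{15}$$

*Statement 1.* On $[t_0,t_0+1/\lambda]$, take $f(T)=\lambda\zeta(t_0,T-t_0)$. Use (15) with $\sigma=T-t_0$, and bound its right-hand side by (14) and Cauchy–Schwarz.

*Statement 2.* Multiply the second line of (14) by $e^{-\lambda T}$ and integrate over $T$. It follows that $e^{-2\lambda\sigma}\varphi(t,\sigma)$ is square integrable in $\sigma\ge0$ for almost every $t$. This function is an exponential polynomial whose exponents have nonnegative real parts, so it vanishes. By continuity $\varphi\equiv0$, and (15) with $\sigma=T$ gives $S\equiv0$.

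*Statement 3.* The matrix $\mathcal A$ has size $N=2(\nu+r)$, and its eigenvalues $-s_j$ satisfy $\operatorname{Re}s_j\ge\beta/2$. The means and their derivatives in $g$ therefore converge to the equilibrium and its derivative.

The Takenaka–Malmquist functions [16]
$$\frac{\sqrt{2\operatorname{Re}s_j}}{s+s_j}\prod_{i<j}\frac{s-s_i^*}{s+s_i},\qquad j=1,\dots,N,$$
form an orthonormal basis, in $H^2$, of the strictly proper rational functions with denominator $\det(sI-\mathcal A)$. Each has squared modulus at most $4/\beta$ at $s=0$. Thus, for every vector $v$,
$$\Big|\int_0^\infty k_\ell v\,dt\Big|^2\le\frac{4N}\beta\int_0^\infty|k_\ell v|^2dt.$$
Let $T\to\infty$ in (13) by Fatou's lemma, and use this inequality in place of Cauchy–Schwarz. We obtain (14) for $\varphi(\infty,\cdot)$, with $T\operatorname{Var}X(T)$ replaced by $(4N/\beta)\limsup\operatorname{Var}X$. The limit of (15) proves the claim with $f=\lambda\zeta(\infty,\cdot)$. ∎

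### Proof of Theorem 1(a)

We use a mean-square small-gain argument, as for fading channels [17]. Let $\lambda=\min_\ell\lambda_\ell\ge C_p\Lambda$, with $C_p\ge2^{p+3}$. The hidden constants do not depend on $C_p$. Factors $\otimes I$ are suppressed.

**(Step 1) Consequences of (6).** Put $W=\sum_k|h_k|^2W_k$. Let $\Gamma=\Lambda^{p'}$ in Case A and $\Gamma=|a|$ in Case B. By (9),
$$\Omega^4W=\kappa^2\beta\big(|h_0|^2+\beta^2|h_1|^2\big)+\sum_{k\ge2}|h_k|^2\Omega^{2k+1}.$$
Evaluate (6b) and (6c) at $\Lambda$. Each root with $|a_k|>\Lambda$ contributes a factor between $1/4$ and $1$.

In Case A, the remaining denominators are at most $2\Lambda$. The sum $|h_0|+\beta|h_1|$ is at most the product of $\beta+|a_k|$ over the roots of $h$. Also $|h_k|\lesssim\Lambda^{p'-k}$ and $\Omega\le\Lambda$. In Case B, we get $\kappa^2\beta\lesssim\gamma\Lambda$, and $|a|>\beta$. In both cases,
$$\Omega^4W\lesssim\Lambda\Gamma^2,\qquad\kappa^2\beta|h_0|^2\lesssim\gamma\Lambda\Gamma^2. \tag{16}$$

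**(Step 2) Link errors.** Let
$$\rho=h(D)x,\qquad R(T)=\int_0^Te^{\beta t}\,\mathbb E|\rho|^2dt,\qquad Y_j=(x_j,\dots,x_j^{(p'-1)}).$$
Then $\dot Y_j=F_hY_j+(0,\dots,0,\rho_j)$. For $\ell=(j,i)$, put
$$w_\ell=(I\otimes Q_{ij})(z_\ell-Y_j),\qquad v_\ell=\lambda_\ell^{-1}(0,\dots,0,Q_{ij}\rho_j).$$
Equations (4) and (8b) give
$$dw_\ell=(F_h-\lambda_\ell)w_\ell\,dt+(v_\ell-w_\ell)\,dM_\ell,\qquad w_\ell(0)=0. \tag{17}$$

Use the norm $|w|_\ell^2=\sum_k(2^{p+3}/\lambda_\ell)^{2(k-1)}|[w]_k|^2$. In Case A, this scaling turns $F_h$ into $\lambda_\ell2^{-p-3}$ times a companion matrix with roots in the unit disc. Such a matrix has norm at most $2^p$. In Case B, $\operatorname{Re}a\le\lambda_\ell/8$. So in both cases
$$\operatorname{Re}\langle w,F_hw\rangle_\ell\le\tfrac18\lambda_\ell|w|_\ell^2. \tag{18}$$

Between jumps, $\dot w_\ell=F_hw_\ell-\lambda_\ell v_\ell$, and a jump resets $w_\ell$ to $v_\ell$. By (18) and Young's inequality,
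$$\frac d{dt}\mathbb E|w_\ell|_\ell^2\le\lambda_\ell\big(-\tfrac12\mathbb E|w_\ell|_\ell^2+5\,\mathbb E|v_\ell|_\ell^2\big).$$
Multiply by $e^{\beta t}$, use $\beta\le\lambda_\ell/4$ and integrate. This gives
$$\int_0^Te^{\beta t}\,\mathbb E\big(|w_\ell|_\ell^2+|v_\ell|_\ell^2\big)dt\lesssim\lambda_\ell^{-2p'}\int_0^Te^{\beta t}\,\mathbb E|Q_{ij}\rho_j|^2dt. \tag{19}$$

**(Step 3) Effect on the agents.** Let $\tilde w_i=\sum_{j\ne i}\operatorname{Re}[w_{(j,i)}]_1$. Then (8a) reads $x=-K(D)(Qx+q+\tilde w)$. Define $G_Q$ and $E_Q$ by the spectral theorem. Since $G_Q^{(k)}(0)=0$ for $k\le p$,
$$\begin{aligned}x-y^*&=-E_Qy^*-G_Q*\tilde w,\\ \rho&=\rho^0-(h(D)G_Q)*\tilde w,\qquad\rho^0=h_0y^*-(h(D)E_Q)y^* .\end{aligned} \tag{20}$$

Put $\mathcal G_1=h(D)G_Q$ and $\mathcal G_2=Q^{1/2}G_Q$, and let $\iota_i$ be the inclusion of block $i$. By (17) and Fubini's theorem,
$$(\mathcal G_k*\tilde w)(T)=\sum_\ell\int_0^T\Phi_{k\ell}[v_\ell-w_\ell](T-t)\,dM_\ell(t),$$
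where
$$\Phi_{k\ell}[v]=\mathcal G_k*\iota_i\operatorname{Re}\big[e^{(F_h-\lambda_\ell)\,\cdot}\,v\big]_1.$$

By (18), convolution with $[e^{(F_h-\lambda_\ell)\,\cdot}v]_1$ has weighted gain at most $2|v|_\ell/\lambda_\ell$. In Case B we first integrate by parts. Since $\mathcal G_k(0)=0$, with $b=a-\lambda_\ell$ or its conjugate,
$$\mathcal G_k*e^{b\,\cdot}=\big(\mathcal G_k'*e^{b\,\cdot}-\mathcal G_k\big)/b,\qquad|b|\ge|a|.$$
Here $\mathcal G_k'/\lambda_\ell$ obeys the same bounds from Lemma 1 as $\mathcal G_k$, because $\lambda_\ell\ge\Omega\ge\beta$.

With $t_\ell=1/\lambda_\ell$ in Case A and $t_\ell=1/|a|$ in Case B, Lemma 1 thus gives
$$\|\Phi_{1\ell}[v]\|_2^2\lesssim\eta^2Wt_\ell^2|v|_\ell^2,\qquad\|\Phi_{2\ell}[v]\|_\infty^2\lesssim\eta\,t_\ell^2|v|_\ell^2 .$$
In both cases $\lambda_\ell^{1-2p'}t_\ell^2\le1/(\lambda\Gamma^2)$. Moreover, $\sum_i|Q_{ij}\rho_j|^2\le L^2|\rho_j|^2$, so no factor $n$ appears when we sum over the links. From (1), (19) and $\eta L=\Omega^2$ we obtain
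$$\int_0^Te^{\beta t}\,\mathbb E|\mathcal G_1*\tilde w|^2dt\lesssim\frac{\Omega^4W}{\lambda\Gamma^2}R(T),\qquad e^{\beta T}\,\mathbb E|(\mathcal G_2*\tilde w)(T)|^2\lesssim\frac{\eta L^2}{\lambda\Gamma^2}R(T). \tag{21}$$

**(Step 4) Closing the loop.** By (16), the first gain in (21) is $\lesssim\Lambda/\lambda$. For large $C_p$ it is at most $1/4$, and (20) gives
$$R(T)\le4\int_0^Te^{\beta t}\,\mathbb E|\rho^0|^2dt. \tag{22}$$
Let $J_0=J(0)-J(y^*)=\frac12y^{*\top}Qy^*$. By Lemma 1,
$$R(T)\lesssim\Big(\frac{|h_0|^2e^{\beta T}}{\beta\mu}+\eta W\Big)J_0 .$$
Combine this with (20), (21), (16) and $\eta L^2/(\beta\mu)=\kappa^2\beta$. The result is
$$\mathbb EJ(x(T))-J(y^*)\lesssim\Big(e^{-\beta T}+\gamma\,\frac\Lambda\lambda\Big)J_0 .$$
For large $C_p$, this is (3).

**(Step 5) Internal stability.** Let $q=0$ and take any initial state. Split each register into a solution of (4) that starts from the encoding of $Y_j(0)$, and a remainder of the form $\mathbf 1_{\{N_\ell(t)=0\}}e^{Ft}z^0$. If $\lambda_\ell>\beta+2\max_k\operatorname{Re}a_k$, the remainder has finite weighted energy $\mathbb E\|\cdot\|_2^2$.

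Steps 2 and 3 apply to the first part. The term $\rho^0$ is now the response of the nominal loop to its initial state and to the remainders, and it has finite weighted energy by Lemma 1. So (22) gives $R(\infty)<\infty$.

Estimate (19) also holds with $Q_{ij}$ replaced by the identity. Hence the register errors have finite weighted energy. By Lemma 1, so do the agent states, and therefore the registers. The second-moment matrix solves a linear ODE with constant coefficients, so it is $O(e^{-\beta t})$. ∎

### Proof of Theorem 1(b) and (c)

Place the problem (10) on the first coordinates of agents 1 and 2. Decouple all other coordinates and give them zero linear terms. By (5), they do not influence these two coordinates. With $V(t)=\alpha e^{-\beta t}+\gamma$, condition (3) implies
$$\mathbb E\big(\theta X(t)-1\big)^2\le V(t),\qquad\theta\in[\mu,L]. \tag{23}$$
In particular, $\operatorname{Var}X(t)\le V(t)/\mu^2$.

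The left-hand sides of (6b) and (6c) decrease at least as fast as $1/\lambda$. It therefore suffices to prove each condition in (6) up to a constant factor.

**(Step 1) The bound $\lambda\gtrsim\beta\sqrt\kappa$.** This is the classical Chebyshev argument, with a random degree. Let $T_1=\ln(32\alpha)/\beta$, so that $V(T_1)\le1/16$.

The parameter $g$ enters (5) only as a factor of the registers, which start at zero. By induction over the jumps, $X(T_1)$ is a polynomial in $\theta$ whose degree is at most the number of jumps. By Markov's inequality, with probability at least $1/2$ the polynomial $\pi(\theta)=1-\theta X(T_1)$ has degree at most $M=\lfloor4\lambda T_1\rfloor+1$.

Interpolate at the $M+1$ extremal points of the Chebyshev polynomial $\mathrm T_M$, transferred to $[\mu,L]$. The Lagrange weights at $0$ alternate in sign, so their moduli sum to
$$\mathrm T_M\Big(\frac{\kappa+1}{\kappa-1}\Big)\le e^{2M/(\sqrt\kappa-1)}.$$
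Now $\pi(0)=1$, while $\mathbb E|\pi|\le1/4$ at each node. Hence $\frac12\le\frac14e^{2M/(\sqrt\kappa-1)}$. For $\kappa\ge100$, this gives $\lambda T_1\ge\sqrt\kappa/20$.

**(Step 2) Sensitivity.** Define
$$U(t)=\mu\big(\bar X(t)|_{\theta=\mu}-\bar X(t)|_{\theta=4\mu}\big)=\mu\int_\mu^{4\mu}\frac{S(t)}g\,d\theta .$$
In this integral $g\ge L/4$. By (23),
$$\big|U(t)-\tfrac34\big|\le\tfrac54\sqrt{V(t)},\qquad t\ge0. \tag{24}$$
So $U\not\equiv0$, and Lemma 3(2) gives $\min_k\operatorname{Re}a_k<2\lambda$. Together with Step 1, this proves (6a) up to a constant.

Let $\chi(t)=\lambda\chi_1(\lambda t)$, where $\chi_1$ is a fixed smooth probability density supported in $(0,1)$. Then
$$\int|m(D)\chi|\lesssim\prod_k(\lambda+|a_k|).$$
Convolution with $m(D)\chi$ annihilates every solution of $m(D)f=0$ on the real line. We may therefore subtract from $S$ the function supplied by Lemma 3(1) on $[t-1/\lambda,t]$. Integrate over $\theta$, and use $\beta\lesssim\lambda$ to compare the values of $V$ on this interval. For $\tilde U=\chi*U$ we obtain
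$$|m(D)\tilde U(t)|\lesssim B\sqrt{\beta t\,V(t)},\qquad B:=\frac1\kappa\sqrt{\frac\lambda\beta}\,\prod_k(\lambda+|a_k|). \tag{25}$$

**(Step 3) Condition (6b).** Let $s_0=\beta/(10\sqrt\alpha)$. Choose $s\in[s_0/2,s_0]$ at distance at least $s_0/(4p+4)$ from every root. Then $|m(s)|\gtrsim\prod_k(\beta+|a_k|)$. By (24),
$$s\int_0^\infty e^{-st}U\,dt\ge\frac34-\frac54\Big(\frac{2\sqrt\alpha\,s}\beta+\sqrt\gamma\Big)\ge\frac14 .$$
The Laplace transform of $\chi$ at $s$ is at least $e^{-s/\lambda}\gtrsim1$. All derivatives of $\tilde U$ are bounded and vanish at $0$. Taking the Laplace transform in (25) therefore gives $|m(s)|\lesssim B$, and so
$$\sum_k|m_k|\beta^k\le\prod_k(\beta+|a_k|)\lesssim B. \tag{26}$$
This is (6b) up to a constant.

**(Step 4) Condition (6c).** Let $\gamma>0$ and $\Theta=\ln(\alpha/\gamma)/\beta+1/\lambda$. On $[\Theta,2\Theta]$, inequalities (24) and (25) give
$$|\tilde U-\tfrac34|\le\tfrac54\sqrt{2\gamma}\le\tfrac5{16},\qquad|m(D)\tilde U|\lesssim B\sqrt{\gamma\ln(\alpha/\gamma)}.$$
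Integrate against $\psi(t)=\Theta^{-1}\chi_1(t/\Theta-1)$. Integration by parts gives
$$\int\psi\,m(D)\tilde U=m_0\int\psi\tilde U+\sum_{k\ge1}(-1)^km_k\int\psi^{(k)}\big(\tilde U-\tfrac34\big).$$
Here $\int\psi\tilde U\ge7/16$. Since $\Theta\ge1/\beta$, the sum is $\lesssim\sqrt\gamma\,B$ by (26). Hence
$$\prod_k|a_k|=|m_0|\lesssim B\sqrt{\gamma\ln(\alpha/\gamma)}.$$
Up to a constant, this is (6c) with $\gamma\ln(\alpha/\gamma)$ in place of $\gamma$. If (3) holds with $\gamma=0$, it holds for every $\gamma>0$, and so $m_0=0$. This proves (b).

**(Step 5) Internally stable designs.** Integrate the estimate of Lemma 3(3) against $m(-D)\chi$. This removes $f$ and leaves $m_0S(\infty)$. Integrating over $\theta$ as in Step 2 gives
$$|m_0U(\infty)|\lesssim B\sqrt{(\nu+r)\gamma}.$$
By (24), $U(\infty)\ge1/2$. This proves (c). ∎

### Proof of Corollary 1

By Theorem 1, it suffices to evaluate (6). Let $\gamma=0$.

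- If $F$ is invertible, then $\Lambda(0)=\infty$.
- If $F=0$, then $m(s)=s$, and (6b) gives $\Lambda(0)=\beta\kappa^{2/3}$.
- Otherwise, $p\ge2$ and one root is zero, so (6c) holds. At $\lambda=\beta\sqrt\kappa$, the left-hand side of (6b) is $O(\kappa^{3/2-p})$. Hence $\Lambda(0)=\beta\sqrt\kappa$ for large $\kappa$.

For invertible $F$ and $\gamma\to0$, condition (6c) dominates, and $\Lambda(\gamma)\sim(\kappa^2\beta m_0^2/\gamma)^{1/(2p+1)}$. ∎
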